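# The Exact Price of Dual Privacy in Collaborative Medical Prediction Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collaborative medical prediction platform should hide a patient's query from the doctors, disclose little of any doctor's data, and predict accurately. We determine the optimal trade-off among these aims up to constant factors. Suppose that $m$ doctors hold $N$ records in total, the regression function has smoothness $r$ in $d$ variables, $s$ attributes of the query are revealed only to $k$ binary digits, and each doctor discloses at most $B$ bits. If $B\gtrsim\log N$ and the local samples are not too small, the minimax squared error is of order

$$N^{-\frac{2r}{2r+d}}+\big(2^{ks}NB\big)^{-\frac{2r}{2r+d+s}}.$$

The lower bound holds for all interactive protocols, even if the query is hidden only approximately and only from each doctor separately. The upper bound is attained in two rounds, with perfect privacy against any $m-1$ colluding doctors. One round suffices, up to logarithmic factors, for statistical privacy against any fixed fraction of the doctors below one, and for perfect privacy against $\sqrt m$ of them. The protocols perform private information retrieval although the doctors have no record in common.

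## 1. Introduction

In a collaborative medical prediction platform (CMPP), several doctors serve one patient, each using a private collection of past cases. Both sides take a risk. The patient's attributes may identify her, and a doctor's answers may allow others to copy the doctor's model.

Lin, Liu and Wang (2025) asked for the smallest worst-case prediction error under simultaneous privacy constraints on patients and doctors. They regarded this optimization problem as unsolvable. They therefore studied one mechanism, which moves the query to the midpoint of a dyadic cell and swaps the doctors' answers, and argued that it retains the optimal learning rate when the cell is small enough.

This leaves the main question open. A cell small enough for optimal prediction shrinks to a point as the data grow, so the patient is eventually identified. Can she stay hidden in a large cell and still receive an accurate prediction? What must the doctors give up in return? We solve the optimization problem, with information-theoretic privacy constraints on both sides.

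### 1.1. Road-map and Our Approach

At bandwidth $h$, a doctor's model is a table with one entry per cell of side $h$. Each entry has variance about $1/\nu$, where $\nu$ is the doctor's number of records per cell. Suppose that the patient wants one entry and must conceal which of $K$ candidates it is.

A doctor who does not know the relevant entry must spread her $B$ bits over all $K$ of them. We show that this remains true when the queries are correlated and the parties interact freely. Fisher information adds over the doctors, and each summand depends only on what one doctor sees. The effective sample size is therefore at most of order $N\min\{1,B/K\}$.

Attaining this bound is harder when $mB\ll K$, because most entries then cannot be transmitted at all. Private information retrieval (PIR) would help, but it needs identical databases, and the doctors' tables carry independent noise in every entry. We let each doctor add Gaussian noise to her table and publish a short label of the result. The other doctors decode the label using their own tables. They then hold exactly the same averaged table, and PIR applies.

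### 1.2. Related Work

The closest statistical results concern estimating an entire function under communication constraints (Zhu and Lafferty 2018, Szabó and van Zanten 2020). In a univariate white-noise model, Zhu and Lafferty obtain, up to logarithms, the rate

$$N^{-2r/(2r+1)}+(NB)^{-r/(r+1)}+(mB)^{-2r}.$$

A patient can keep her query private by downloading such an estimate. Our results show that, in regression, the second term is unavoidable as soon as the query is hidden from single doctors. The third term disappears as soon as one doctor does not collude. For fixed $m$ and $B\asymp\log N$, this replaces a logarithmic rate by a polynomial one.

PIR from replicated databases is due to Chor et al. (1998). Its variants allow faulty servers (Beimel and Stahl 2007), a few unsynchronized records (Fanti and Ramchandran 2015), or noisy links (Banawan and Ulukus 2019). They do not treat servers that hold independent samples.

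For a single model holder, Deng et al. (2023) trade model leakage against query leakage for inner products, and Sun and Tao (2026) discuss the length of a response that must serve all queries. Ehteram et al. (2020) send correlated noisy queries to several servers. Kumar and Kargaran (2026) obtain optimal rates for a locally randomized query and a trusted learner. Dwork and Feldman (2018) protect the training records during prediction. To our knowledge, the minimax rate for a hidden query and independent data holders has not been determined before.

Several of our tools are borrowed:

- Bounds on Fisher information by communication or mutual information come from Barnes, Han and Özgür (2020) and Barnes and Özgür (2021).
- The labels are a form of Wyner–Ziv (1976) coding, built on the Poisson constructions of Li and El Gamal (2018) and Li and Anantharam (2021). Agreement between independent samples is also the subject of replicable estimation (Bun et al. 2023, Hopkins et al. 2024).
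- Random committees are a standard device in distributed computing. To make them perfectly private, we use Markov's polynomial inequality in the manner of Nisan and Szegedy (1994), and the duality behind bounded indistinguishability (Bogdanov et al. 2016).

### 1.3. Our Contributions

- *Methodology.* We give a two-round protocol and a one-shot protocol for privately retrieving a prediction from independent data sets.
- *Theory.* Theorem 1 gives the minimax rate over all protocols, with no logarithmic gap, for every coalition size from $1$ to $m-1$. Theorem 2 shows how much of it survives without interaction.
- *Management implications.* Full accuracy requires each doctor to disclose, in order of magnitude, as many bits as describe the pooled model on the whole set in which the patient hides. Doubling the doctors' budget buys the patient one more hidden bit. Protection against $m-1$ colluding doctors costs no more accuracy than protection against one.

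### 1.4. Organization

Section 2 defines the privacy requirements. Section 3 formulates the problem and describes the protocols. Section 4 states the theorems, and Section 5 concludes. The algorithms and proofs are in Appendices A and B.

## 2. Privacy Issues of CMPP

The parties are a patient with query $x\in[0,1)^d$, a platform with no input, and $m\ge2$ doctors with data sets $D_1,\dots,D_m$. Each party has private random coins.

A *protocol* is a finite schedule of steps. In each step, one party sends a message to a prescribed set of parties over private channels. The message is a measurable function of the sender's input, her coins and the messages she has seen, and it may take values in any standard Borel space. Shared randomness is a special case of a message. At the end, the patient outputs a prediction $\hat f$. All parties follow the protocol and are computationally unbounded.

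For a set $T$ of doctors, $V_T$ denotes all messages sent or received by its members, and $V_j=V_{\{j\}}$. A protocol is *one-shot* if its only messages are one query from the patient to each doctor, followed by one answer from each doctor to the patient.

### 2.1. Privacy Preservation against Attribute Attacks

Let the first $s$ coordinates of $x$ be quasi-identifiers, where $1\le s\le d$, and fix an integer depth $k\ge0$. Write $x\sim x'$ if the quasi-identifiers of $x$ and $x'$ lie in the same dyadic cube of side $2^{-k}$ and their other coordinates agree. The equivalence class of $x$ is its *anonymity set*. It is exactly what the midpoint mechanism of Lin et al. (2025) reveals. For $s=d$ and $k=0$, it is the whole domain.

**Definition 1.** A protocol is *$(t,\varepsilon,\delta)$-private* if, for all fixed data sets, all $x\sim x'$, all $T$ with $|T|\le t$, and every event $A$ determined by $V_T$ and the coins of $T$,

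$$\mathbb P_x(A)\le e^\varepsilon\,\mathbb P_{x'}(A)+\delta .$$

It is *perfectly $t$-private* if this holds with $\varepsilon=\delta=0$.

Under perfect privacy, the coalition learns nothing about $x$ beyond its anonymity set, whatever external tables it holds.

### 2.2. Privacy Preservation against Model Extraction Attacks

Lin et al. (2025) describe a platform that submits fake queries and then replaces a doctor by what it has learned. Hiding the query makes this attack easy.

**Proposition 1.** *Consider a perfectly $t$-private one-shot protocol and a set $T$ of at most $t$ doctors. Suppose that an attacker has run the protocol once as a patient with query $x_0$. Then, for any $x\sim x_0$, the attacker can produce a prediction with exactly the distribution of the honest prediction at $x$, without contacting $T$ again.*

Thus a doctor who does not see the query gives away her whole contribution in one consultation. What she can control is its size.

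**Definition 2.** A protocol is a *$B$-bit protocol* if each doctor's messages are binary strings of fixed lengths totaling at most $B$. It has *leakage at most $B$* if $I(D_j;V_j)\le B$ bits for every doctor $j$, every query, and every data distribution allowed by Assumption 1 below.

The first condition implies the second. Indeed, $V_j$ is determined by doctor $j$'s bits together with the other parties' inputs and coins, and the latter are independent of $D_j$. Leakage measures what all other parties together learn about $D_j$, and it puts no limit on message length. Our main lower bound assumes only the second condition, while our protocols satisfy the first.

## 3. A Retrieval-based Distributed Learning Framework for CMPP

### 3.1. Problem Formulation

Each doctor holds $n$ records $(X,Y)$. All $N=mn$ records are drawn independently from a distribution $P$, and $f(x)=\mathbb E[Y\mid X=x]$.

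**Assumption 1.** We have $|Y|\le1$, and $X$ has a density on $[0,1)^d$ with values in $[p_{\min},p_{\max}]$, where $0<p_{\min}\le1\le p_{\max}$. For given $r,c_0>0$, the derivatives of $f$ of order less than $r$ are bounded by $c_0$, and those of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $c_0$.

Throughout, $c,C,C_0,C_1$ denote positive constants that depend only on $r,d,c_0,p_{\min},p_{\max}$.

**Assumption 2.** For a sufficiently large $C_0$, we have $n\ge C_0N^{d/(2r+d)}\log N$ and $B\ge C_0\log N$.

Up to the logarithm, the first condition is the usual limit $m\lesssim N^{2r/(2r+d)}$ in distributed local averaging (Chang, Lin and Wang 2017). The second allows a doctor to send a few numbers at precision $1/N$.

The risk of a protocol is

$$\mathcal R=\sup_{P}\ \sup_{x}\ \mathbb E\big[(\hat f-f(x))^2\big],$$

where $P$ ranges over Assumption 1. The problem is to minimize $\mathcal R$ subject to Definitions 1 and 2. The answer will be

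$$\Psi(N,B)=\max\Big\{N^{-\frac{2r}{2r+d}},\ \big(2^{ks}NB\big)^{-\frac{2r}{2r+d+s}}\Big\}.$$

### 3.2. Local Tables

Let $h\in[N^{-1/(2r+d)},1]$ be a power of two, and divide the domain into dyadic cells of side $h$. An anonymity set meets

$$K=\max\{1,(2^{-k}/h)^s\}$$

cells, which we number $1,\dots,K$. Put

$$\lambda=4\log N,\qquad \nu=nh^d,\qquad n_0=\lfloor p_{\min}\nu/2\rfloor .$$

Assumption 2 gives $\nu\ge C_0\log N$, $n_0\ge\lambda$ and $K\le h^{-d}\le n$.

For $x$ in a cell with lower corner $x^\circ$, let $p(x)$ be the vector of monomials of degree less than $r$ in $(x-x^\circ)/h$. Define

$$\phi(X,Y)=\big(p(X)p(X)^\top,\ Yp(X)\big)\in[-1,1]^J,\qquad \mu_i=(\Gamma_i,\gamma_i)=\mathbb E[\phi\mid X\in\text{cell }i],$$

where $J$ depends only on $r$ and $d$. Doctor $j$'s *table* is $Z_j=(Z_{j,1},\dots,Z_{j,K})$. Here $Z_{j,i}$ is the average of $\phi$ over her first $n_0$ records in cell $i$, and is zero if she has fewer.

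The density bounds give $\Gamma_i\succeq2\kappa I$ for a constant $\kappa>0$. Given an estimate $\hat\mu=(\hat\Gamma,\hat\gamma)$ for the cell of $x$, the *plug-in prediction* is $p(x)^\top\hat\Gamma^{-1}\hat\gamma$, clipped to $[-1,1]$. It is set to zero if the least singular value of $\hat\Gamma$ is below $\kappa$.

For $z\in\mathbb R^J$, let $\operatorname{word}(z)$ be a binary string of fixed length $O(\log N)$ that encodes the nearest point of $(N^{-1}\mathbb Z\cap[-N,N])^J$. For a table $\xi$ with $L$ entries and $q\in\mathbb F_2^L$, put

$$\operatorname{ans}(q,\xi)=\bigoplus_{i:\,q_i=1}\operatorname{word}(\xi_i).$$

If $q_1\oplus\dots\oplus q_g$ is the unit vector $e_i$, then

$$\operatorname{ans}(q_1,\xi)\oplus\dots\oplus\operatorname{ans}(q_g,\xi)=\operatorname{word}(\xi_i).\tag{1}$$

We call $q_1,\dots,q_g$ *shares of $e_i$* if they are uniformly random subject to this sum. Any $g-1$ shares are independent and uniform. This is the basic scheme of Chor et al. (1998).

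### 3.3. Reconciliation and Retrieval

A *codebook* for tables with $L$ entries is a unit-rate Poisson process of points $(\xi,U)$ on $\mathbb R^{JL}\times(0,\infty)$. Each point carries an independent uniform label of $b$ bits.

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. The *cost* of a point at a table $y$ is $U/\varphi_\sigma(\xi-y)$. The point of least cost is *selected at $y$*, and the points of cost at most $\Lambda$ form the *list at $y$*. The selected $\xi$ is a noisy copy of $y$. With high probability it lies in the list at a nearby table, where its label identifies it (Lemma 4). We put

$$\omega_L^2=16J(L+\lambda)/n_0 .$$

With high probability, $\omega_L$ bounds the distance between two doctors' tables on $L$ given cells (Lemma 3).

In Algorithm 1, every doctor publishes the label of her selected point. All doctors decode and average the $m$ noisy tables, and the patient applies (1).

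Algorithm 2 removes the first round. The patient secretly divides doctors into committees of size $g$. Each member answers for every point of a short list, and the patient matches the labels afterwards. Different committees use independent codebooks, so their errors average out.

## 4. Theoretical Verifications

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For all $\varepsilon\ge0$ and $\delta\le N^{-2}$, every $(1,\varepsilon,\delta)$-private protocol with leakage at most $B$ satisfies*

$$\mathcal R\ge c\,\Psi(N,e^\varepsilon B).$$

*(b) With a suitable bandwidth, Algorithm 1 is a perfectly $(m-1)$-private $B$-bit protocol with two rounds, and*

$$\mathcal R\le C\,\Psi(N,B).$$

*Hence the minimax risk is of order $\Psi(N,B)$ for all $1\le t\le m-1$, $\varepsilon\le1$ and $\delta\le N^{-2}$, under either condition of Definition 2.*

For $k=0$ and $B\asymp\log N$, the rate is $(N\log N)^{-2r/(2r+d+s)}$. Each hidden attribute therefore counts twice in the curse of dimensionality. Comparing the two terms of $\Psi$ shows exactly when dual privacy is free.

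**Corollary 1.** *In the range of the last sentence of Theorem 1, the non-private rate $N^{-2r/(2r+d)}$ is attainable if and only if*

$$ks+\log_2B\ \ge\ \frac{s}{2r+d}\log_2N-O(1).$$

Here $ks$ is the number of quasi-identifier bits that the patient reveals. Equivalently, $B$ must be at least of the order of the number of cells of the optimal pooled estimator that meet the anonymity set.

Theorem 1 of Lin et al. (2025) asserts the non-private rate, up to logarithms, for $k\ge(\log_2N)/(4r+2d)-1$. At that threshold, however, the perturbation term $2^{-2r(k+1)}$ in its proof equals $N^{-r/(2r+d)}$, the square root of the target. Theorem 1(a) shows that no protocol with answers of $N^{o(1)}$ bits can close this gap. Asymptotically, the depth must be doubled.

The range $t\le m-1$ in Theorem 1 cannot be enlarged.

**Proposition 2.** *Under Assumptions 1 and 2, the minimax risk of perfectly $m$-private $B$-bit protocols lies between*

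$$c\Big[\Psi(N,B)+(2^{ks}mB)^{-2r/s}\Big]\quad\text{and}\quad C\Big[\Psi(N,B)+(2^{ks}mB/\log N)^{-2r/s}\Big].$$

Our last result concerns platforms on which doctors receive nothing from one another.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $B\ge C_0\log^2N$, and let $1\le t<m$. In each of the following cases there is a one-shot $B$-bit protocol with*

$$\mathcal R\le C\,\Psi\Big(\frac{N}{g\log^3N},\,B\Big).$$

*(a) The protocol is $(t,0,\delta)$-private for a given $\delta\in(0,1)$, and $g=\min\{m,\lceil\log(m/\delta)/\log(m/t)\rceil\}$.*

*(b) The protocol is perfectly $t$-private, and $g=\min\{m,\lceil161\,t^2/m+4\log_2N\rceil\}$.*

In case (a), $g=O(\log N)$ if $\delta=N^{-2}$ and $t/m$ is bounded away from one. In case (b), $g=O(\log N)$ if $t\le\sqrt m$. In both ranges, one-shot protocols are optimal among all interactive protocols up to logarithmic factors.

## 5. Conclusions and Extensions

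Hiding a query among $K$ cells from doctors who disclose $B$ bits each reduces the effective sample size from $N$ to $N\min\{1,B/K\}$. Interaction cannot avoid this loss, and collusion among all but one of the doctors does not increase it.

The results are information-theoretic. Queries and codebooks are not charged to the budget, the smoothness is known, and we do not claim that decoding is computationally efficient. The lower bound does not exclude protocols that rely on computational assumptions, or protocols with long messages that protect a doctor only against a minority of her colleagues.

Two questions remain open. One is whether the rate $\Psi$ can be attained in polynomial time. The other is the optimal one-shot rate outside the ranges just described, in particular under perfect privacy with $t\gg\sqrt m$.

## Appendix A: Algorithms

In both algorithms, the patient announces her anonymity set, and $i$ is the index of the cell containing $x$. A party that fails to find a unique matching label uses a fixed default value.

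**Algorithm 1: Reconciliation and retrieval.**

*Parameters:* $a^2=B/8$, $\sigma=\omega_K/a$, $\Lambda=e^{a^2+2\lambda}$ and $b=\lfloor B/2\rfloor$.

1. The platform broadcasts $m$ independent codebooks for tables with $K$ entries.
2. Doctor $j$ selects the point $\xi_j$ of codebook $j$ at $Z_j$ and broadcasts its label.
3. For each $l\ne j$, doctor $j$ recovers $\xi_l$ by looking up its label in the list of codebook $l$ at $Z_j$. She computes her copy of $\bar\xi=m^{-1}\sum_l\xi_l$.
4. The patient draws shares $q_1,\dots,q_m$ of $e_i$ and sends $q_j$ to doctor $j$, who returns $\operatorname{ans}(q_j,\bar\xi)$ to her.
5. The patient obtains $\operatorname{word}(\bar\xi_i)$ from (1) and outputs the plug-in prediction.

**Algorithm 2: One-shot retrieval by hidden committees.**

*Parameters:* a committee size $g\le m$, $M=\lceil m/(2g)\rceil$, $G=\min\{K,\lfloor B/(C_1\lambda^2)\rfloor\}$, $L=\lceil K/G\rceil$, $\sigma=2\sqrt\lambda\,\omega_L$, $\Lambda=3\lambda$ and $b=\lceil4\lambda\rceil$. Note that $Mg\le m$ and $(M-1)g<m/2$.

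Tables are padded with zeros and cut into $G$ blocks of $L$ entries. Let $v\in\{1,\dots,L\}$ be the position of cell $i$ in its block.

1. For every $\ell\le M$ and every block, the patient draws an independent codebook. She sends all of them to all doctors.
2. She chooses $M$ disjoint ordered committees of $g$ doctors uniformly at random. Independently for each committee $\ell$, she draws $g$ shares of $e_v$ and sends each member the symbol $(\ell,q)$, where $q$ is that member's share. The other doctors receive the symbol $\bot$ and return a constant.
3. A doctor who receives $(\ell,q)$ forms, for every block, the list of the corresponding codebook at that block of her table. For its first $\lceil7\lambda\rceil$ points $\xi$ in order of cost, or all of them if there are fewer, she returns the label and $\operatorname{ans}(q,\xi)$.
4. For each committee, the patient takes the first label that its first member returned for the block of cell $i$. She finds this label in the other members' answers and applies (1).
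5. She averages the $M$ decoded vectors and outputs the plug-in prediction.

The constant $C_1$ is chosen so that the answer for one block fits in a fixed length of at most $C_1\lambda^2$ bits.

## Appendix B: Proofs of Theoretical Results

### B.1. The Lower Bound

Let $h\le1$ be a power of two. Let $x_1,\dots,x_K$ be the centers of the cells that meet the anonymity set of $(h/2,\dots,h/2)$. They all belong to that set.

Fix a smooth function $\psi$ with compact support in $(0,1)^d$, values in $[0,1]$, and value one at the center. Let $\psi_i$ be its rescaling to cell $i$. For $\theta\in[-\tau,\tau]^K$, where $\tau=ch^r$, put $f_\theta=\sum_i\theta_i\psi_i$. Let $X$ be uniform, and let $Y\in\{-1,1\}$ have conditional mean $f_\theta(X)$. If $c$ is small, then $|f_\theta|\le1/2$ and Assumption 1 holds.

The score of one record is the vector $\zeta$ with coordinates

$$\zeta_i=\frac{Y\psi_i(X)}{1+Yf_\theta(X)}.$$

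It has mean zero and at most one nonzero coordinate. Moreover $|\zeta_i|\le2$ and $\mathbb E\zeta_i^2\le2h^d$. Let $S_j\in\mathbb R^K$ be the sum of doctor $j$'s $n$ scores. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb ES_{j,i}^2\le2\nu,\qquad \log\mathbb E\,e^{\langle w,S_j\rangle}\le2\nu\|w\|^2\quad\text{whenever }\|w\|_\infty\le\tfrac12.\tag{2}$$

Let $\Pi$ consist of all messages and the output. Let $\mathcal I_i(x,\theta)$ be the Fisher information of $\Pi$ about $\theta_i$ when the query is $x$.

**Lemma 1.** *For each $\theta$ there are functions $u_j$, not depending on $x$, such that for every $x$,*

$$u_j(V_j)=\mathbb E_{x,\theta}[S_j\mid V_j],\qquad \mathcal I_i(x,\theta)=\sum_{j=1}^m\mathbb E_{x,\theta}\big[u_{j,i}(V_j)^2\big].$$

**Proof.** Call a party's coins, together with her data if she has any, her *state*. We claim that after every step, conditionally on all messages so far:

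1. the states are independent;
2. the law of doctor $j$'s state is a function of the messages she has seen, and this function does not depend on $x$.

Both statements hold initially. Given the past, a new message is a function of the sender's state alone. Conditioning on it therefore preserves the product form and changes only the sender's factor. If the sender is doctor $j$, her new factor is her old factor conditioned on the value of a function of her state and the messages she has seen. The query $x$ enters neither the old factor nor this function. The claim follows by induction, with the output treated as a last message that no doctor receives.

Thus $\mathbb E_{x,\theta}[S_j\mid\Pi]=u_j(V_j)$ with $u_j$ independent of $x$, which gives the first identity.

The likelihood ratio of $\Pi$ relative to $\theta=0$ is $\mathbb E_{x,0}[\prod(1+Yf_\theta(X))\mid\Pi]$, where the product runs over all records. It is a polynomial in $\theta$ with values in $[2^{-N},2^N]$. Its logarithmic gradient is $\mathbb E_{x,\theta}[\sum_jS_j\mid\Pi]=\sum_ju_j(V_j)$. For $j\ne l$, conditional independence gives

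$$\mathbb E[u_{j,i}u_{l,i}]=\mathbb E\big[\mathbb E[S_{j,i}S_{l,i}\mid\Pi]\big]=\mathbb E[S_{j,i}S_{l,i}]=0 .$$

This proves the second identity. $\square$

**Lemma 2.** *Under the hypotheses of Theorem 1(a), if $h\ge N^{-1/(2r+d)}$, then for every $\theta$,*

$$\frac1K\sum_{i=1}^K\mathcal I_i(x_i,\theta)\le CNh^d\min\{1,e^\varepsilon B/K\}.$$

**Proof.** Fix $\theta$ and $j$. Write $u=u_j(V_j)$ and $\tilde u_i=u_i\mathbf 1\{|u_i|\le8\nu\}$.

*Large values.* By Jensen's inequality and (2), $\mathbb E_xe^{|u_i|/2}\le2e^{\nu/2}$ for every $x$. For $z>8\nu$ we have $z^2\le9e^{z/4}\le9e^{z/2-2\nu}$. Hence

$$\mathbb E_xu_i^2\le\mathbb E_x\tilde u_i^2+18e^{-3\nu/2}\le\mathbb E_x\tilde u_i^2+18/N.\tag{3}$$

*Leakage.* Let the query be $x_1$ and put $w=\tilde u/(16\nu)$, so that $\|w\|_\infty\le1/2$. Apply the inequality $\mathbb E_QF\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^F$ with $Q$ the law of $D_j$ given $V_j$, $Q'$ the law of $D_j$, and $F=\langle w,S_j\rangle$. Averaging over $V_j$ and using (2) gives

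$$\frac{\mathbb E_{x_1}\|\tilde u\|^2}{16\nu}\le B\log2+\frac{\mathbb E_{x_1}\|\tilde u\|^2}{128\nu}.$$

Therefore

$$\mathbb E_{x_1}\|\tilde u\|^2\le19\nu B.\tag{4}$$

*Privacy.* By Lemma 1, $\tilde u_i^2$ is the same function of $V_j$ under $x_i$ and under $x_1$. It takes values in $[0,64\nu^2]$. Average Definition 1 over the data and integrate over the level sets of this function. This gives

$$\mathbb E_{x_i}\tilde u_i^2\le e^\varepsilon\,\mathbb E_{x_1}\tilde u_i^2+64\nu^2\delta.\tag{5}$$

Since $\delta\le N^{-2}$ and $1\le\nu,K\le N$, inequalities (3)–(5) yield

$$\frac1K\sum_i\mathbb E_{x_i}u_i^2\le C\nu e^\varepsilon B/K.$$

Also $\mathbb E_{x_i}u_i^2\le2\nu$ by (2). Sum over $j$, and use Lemma 1 and $m\nu=Nh^d$. $\square$

**Proof of Theorem 1(a).** Write $\Psi=\Psi(N,e^\varepsilon B)\le1$, and let $h$ be the power of two in $[\Psi^{1/(2r)},2\Psi^{1/(2r)})$. Give the coordinates of $\theta$ independent priors with density $\tau^{-1}\cos^2(\pi z/(2\tau))$ on $[-\tau,\tau]$. This density has Fisher information $\pi^2/\tau^2$.

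The van Trees inequality (Gill and Levit 1995) states that the Bayes squared error for a scalar parameter is at least the reciprocal of the sum of the mean Fisher information and the Fisher information of the prior. Its regularity conditions hold because the likelihood ratio is a polynomial bounded away from zero and infinity.

Since $f_\theta(x_i)=\theta_i$, we apply it at the query $x_i$, conditionally on the other coordinates of $\theta$. Averaging over these coordinates and over $i$, Jensen's inequality and Lemma 2 give

$$\mathcal R\ge\Big(CNh^d\min\{1,e^\varepsilon B/K\}+\pi^2/\tau^2\Big)^{-1}.$$

If $\Psi$ equals its first term, then $Nh^d\le Ch^{-2r}$. Otherwise,

$$Nh^de^\varepsilon B/K\le2^{ks}Ne^\varepsilon Bh^{d+s}\le Ch^{-2r}.$$

In both cases $\mathcal R\ge ch^{2r}\ge c\Psi$. $\square$

### B.2. The Two-Round Upper Bound

For the analysis, extend each data set to an infinite i.i.d. sequence, and form *ideal tables* from the first $n_0$ records in each cell. Their entries are independent across cells and doctors. Entry $i$ is an average of $n_0$ independent vectors in $[-1,1]^J$ with mean $\mu_i$.

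**Lemma 3.**

*(i) With probability at least $1-Ne^{-\lambda}$, all actual tables equal the ideal tables.*

*(ii) For any fixed set of at most $L$ cells, with probability at least $1-me^{-\lambda}$, the restrictions of the ideal tables to these cells are pairwise within Euclidean distance $\omega_L$.*

*(iii) For $x$ in cell $i$, the plug-in prediction satisfies $|\hat f-f(x)|\le C(h^r+\|\hat\mu-\mu_i\|)$.*

**Proof.** (i) By the Chernoff bound, a given doctor has fewer than $n_0$ records in a given cell with probability at most $e^{-p_{\min}\nu/8}\le e^{-\lambda}$. There are $mK\le N$ such pairs.

(ii) By Hoeffding's lemma, each coordinate $W$ of $Z_{j,i}-\mu_i$ is sub-Gaussian with variance proxy $1/n_0$. Hence $\mathbb Ee^{n_0W^2/4}\le\sqrt2$. By convexity,

$$\mathbb E\exp\big(n_0\|Z_{j,i}-\mu_i\|^2/(4J)\big)\le\sqrt2 .$$

By independence and Markov's inequality, a restricted table is farther than $\omega_L/2$ from its mean with probability at most $2^{L/2}e^{-L-\lambda}\le e^{-\lambda}$. Take a union bound over the doctors.

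(iii) Taylor's theorem gives a vector $\beta$ with $\|\beta\|\le C$ and $|f-p^\top\beta|\le Ch^r$ on the cell. Thus $\|\gamma_i-\Gamma_i\beta\|\le Ch^r$. If the least singular value of $\hat\Gamma$ is at least $\kappa$, then

$$\|\hat\Gamma^{-1}\hat\gamma-\beta\|\le\kappa^{-1}\|\hat\gamma-\hat\Gamma\beta\|\le C(h^r+\|\hat\mu-\mu_i\|),$$

and clipping does not increase the error. Otherwise $\|\hat\mu-\mu_i\|\ge\kappa$, while the error is at most one. $\square$

**Lemma 4.** *The point selected at $y$ has $\xi\sim\mathcal N(y,\sigma^2I)$, and the size of the list at $y$ is Poisson with mean $\Lambda$. Suppose that*

$$\|y-y'\|\le a\sigma\quad\text{and}\quad\Lambda\ge\lambda\exp\big(a^2/2+a\sqrt{2\lambda}\big).$$

*Then, with probability at least $1-2e^{-\lambda}-\Lambda^22^{-b}$, the point selected at $y$ lies in the list at $y'$ and all labels in that list are distinct.*

**Proof.** By the mapping theorem, the pairs $(\xi,\text{cost at }y)$ form a Poisson process with intensity $\varphi_\sigma(\xi-y)\,d\xi\,dz$. This gives both distributions. It also shows that the least cost is exponential with mean one, so it exceeds $\lambda$ with probability $e^{-\lambda}$.

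Put $\alpha=\|y-y'\|/\sigma\le a$. Passing from $y$ to $y'$ multiplies the cost of the selected point by

$$\varphi_\sigma(\xi-y)/\varphi_\sigma(\xi-y')=\exp(\alpha^2/2+\alpha W),$$

where $W$ is standard normal. We have $\mathbb P(W>\sqrt{2\lambda})\le e^{-\lambda}$. Finally, the expected number of pairs in the list at $y'$ with equal labels is $\Lambda^22^{-b}/2$. $\square$

We use two elementary estimates in both upper bounds. First, if a Gaussian variable has mean in $[-1,1]$ and variance at most $CN$, then rounding it to $N^{-1}\mathbb Z\cap[-N,N]$ changes it by at most $CN^{-2}$ in mean square. Both algorithms have $\sigma^2\le CN$, because $n_0\ge\lambda$ and $K\le N$.

Second, for $N'\ge1$, the inequality $K/B\le1+2^{-ks}h^{-s}/B$ gives

$$\frac{1+K/B}{N'h^d}\le3h^{2r}\qquad\text{whenever }h^{2r}\ge\Psi(N',B).\tag{6}$$

**Proof of Theorem 1(b).** Each doctor sends one label and one word. For large $C_0$, each has at most $B/2$ bits.

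Steps 1–3 depend on $x$ only through its anonymity set. In Step 4, any $m-1$ doctors receive independent uniform shares. Hence the protocol is perfectly $(m-1)$-private.

For the risk, let $h\le1$ be any power of two with $h^{2r}\ge\Psi(N,B)$. The chosen $\Lambda$ satisfies the condition of Lemma 4, because $a\sqrt{2\lambda}\le a^2/2+\lambda$ and $\lambda\le e^\lambda$. Since $(\log 2)/2>1/4$, for large $C_0$ we have

$$\Lambda^22^{-b}\le2\exp\big(B/4+4\lambda-(B\log2)/2\big)\le e^{-\lambda}.$$

Apply Lemma 3(i) and (ii). Then, conditionally on the tables, apply Lemma 4 to all ordered pairs of doctors. Outside an event of probability $CN^2e^{-\lambda}=CN^{-2}$, every doctor computes the same table $\bar\xi$, namely the average of the points selected at the ideal tables. By (1), the patient then obtains $\operatorname{word}(\bar\xi_i)$.

This ideal average is defined on the whole probability space. By Lemma 4, it is the average of the ideal tables plus independent $\mathcal N(0,\sigma^2I/m)$ noise. Since $\lambda\le B$,

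$$\mathbb E\|\bar\xi_i-\mu_i\|^2\le\frac Jm\Big(\frac1{n_0}+\sigma^2\Big)\le C\,\frac{1+K/B}{Nh^d}.$$

The prediction error never exceeds two. Lemma 3(iii), the rounding estimate and (6) therefore give

$$\mathcal R\le C(h^{2r}+N^{-2})\le Ch^{2r}.\tag{7}$$

Take the smallest admissible $h$. $\square$

### B.3. The One-Shot Upper Bound

Let $\Sigma=\{\bot\}\cup(\{1,\dots,M\}\times\mathbb F_2^L)$. Let $Q_v$ be the law on $\Sigma^m$ of the symbols sent in Step 2 of Algorithm 2. Let $Q_0$ be the corresponding law when all shares are replaced by independent uniform vectors. Let $\mathcal F_t$ be the linear span of the real functions on $\Sigma^m$ that depend on at most $t$ coordinates.

**Lemma 5.** *For every position $v$ and every $F\in\mathcal F_t$ with $\|F\|_\infty\le1$,*

$$|\mathbb E_{Q_v}F-\mathbb E_{Q_0}F|\le2M\Big(\frac{4e^3t^2}{mg}\Big)^g.$$

**Proof.** Replace the shares by uniform vectors one committee at a time. To bound one replacement, condition on the members and symbols of all other committees. There remain $m'=m-(M-1)g>m/2$ free doctors.

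Fix symbols $y_1,\dots,y_g$ for the remaining committee. For $A\subseteq\{1,\dots,g\}$, let $F_A$ be the mean of $F$ when the symbols $y_l$, $l\in A$, go to uniformly random distinct free doctors and the other free doctors receive $\bot$. Put

$$\Delta=\sum_A(-1)^{g-|A|}F_A.$$

Each term of $F_{\{1,\dots,g\}}-\Delta$ omits at least one share, so its mean is unaffected by the replacement. The replacement therefore changes $\mathbb EF$ by at most $2\max_y|\Delta|$.

To bound $\Delta$, take $z_1,\dots,z_g\ge0$ with $\sum_l z_l\le1$. Give the free doctors independent symbols with law

$$\delta_\bot+\sum_lz_l(\delta_{y_l}-\delta_\bot),$$

where $\delta_y$ is the point mass at $y$. Let $\Phi(z)$ be the resulting mean of $F$. Then $\Phi$ is a polynomial of total degree at most $t$, and $|\Phi|\le1$ on the simplex. Expanding the product measure shows that the coefficient of $z_1\cdots z_g$ in $\Phi$ is

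$$m'(m'-1)\cdots(m'-g+1)\,\Delta .$$

If $g>t$, then $\Delta=0$. Assume now that $g\le t$.

V. Markov's inequality (Borwein and Erdélyi 1995, Section 5.2) states that if a polynomial of degree at most $t$ is bounded by one on $[-1,1]$, then its $g$th derivative is bounded there by

$$\frac{t^2(t^2-1)\cdots(t^2-(g-1)^2)}{(2g-1)!!}.$$

Consequently, if such a polynomial is bounded by one on $[0,1]$, its coefficient of degree $g$ has absolute value at most $(2t)^{2g}/(2g)!\le(et/g)^{2g}$.

Let $H$ be the homogeneous part of $\Phi$ of degree $g$. Applying the last bound to $w\mapsto\Phi(w\mathbf 1_A/g)$ gives

$$|H(\mathbf 1_A)|\le g^g(et/g)^{2g}=(e^2t^2/g)^g.$$

The coefficient of $z_1\cdots z_g$ equals $\sum_A(-1)^{g-|A|}H(\mathbf 1_A)$, because this sum annihilates every monomial that omits a variable. Its absolute value is thus at most $(2e^2t^2/g)^g$. Finally,

$$m'(m'-1)\cdots(m'-g+1)\ge(m'!)^{g/m'}\ge(m'/e)^g\ge(m/(2e))^g.$$

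Hence $|\Delta|\le(4e^3t^2/(mg))^g$. Summing over the $M$ replacements proves the lemma. $\square$

**Proof of Theorem 2.**

*Budget and risk.* For large $C_0$ we have $G\ge1$, and each answer has at most $GC_1\lambda^2\le B$ bits. Put $N'=N/(g\log^3N)$. Assumption 2 gives $1\le N'\le N$. Let $h$ be the smallest power of two with $h^{2r}\ge\Psi(N',B)$.

Consider the block of cell $i$. Lemma 4 applies with $a=1/(2\sqrt\lambda)$, because $a^2/2+a\sqrt{2\lambda}\le1$. We have $\Lambda^22^{-b}\le e^{-\lambda}$. A list has more than $7\lambda$ points with probability at most $e^{3\lambda(e-1)-7\lambda}\le e^{-\lambda}$.

Together with Lemma 3(i) and (ii), this shows that all matches in Step 4 are correct outside an event of probability $CN^{-2}$. For each committee, the patient then obtains the word of entry $v$ of the point selected at the first member's ideal table.

The $M$ ideal entries come from different doctors and different codebooks. They are independent, with mean $\mu_i$ and coordinate variances at most $1/n_0+\sigma^2$. Since $L\le1+C\lambda^2K/B$ and $M\ge m/(2g)$, their average has mean squared error at most

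$$\frac JM\Big(\frac1{n_0}+\sigma^2\Big)\le C\,\frac{g\lambda(L+\lambda)}{m\nu}\le C\,\frac{1+K/B}{N'h^d}.$$

As in (7), it follows that $\mathcal R\le Ch^{2r}\le C\Psi(N',B)$.

*Privacy when $g=m$.* There is one committee, and it contains all doctors. Any $t<m$ shares are independent and uniform, so privacy is perfect. From now on let $g<m$.

*Part (a).* A fixed coalition of at most $t$ doctors contains a whole committee with probability at most $M(t/m)^g\le\delta$. This event does not depend on $x$. Conditionally on any choice of committees outside it, the coalition's shares are independent and uniform. Hence the protocol is $(t,0,\delta)$-private.

*Part (b).* Since $8e^3<161$, the bound of Lemma 5 is at most $2M2^{-g}\le2N^{-3}$.

Apply the Hahn–Banach theorem in the space of real functions on the finite set $\Sigma^m$, with the supremum norm. For each $v$, it gives a signed measure $\rho_v$ that agrees with $Q_v-Q_0$ on $\mathcal F_t$ and has $\|\rho_v\|_1\le2N^{-3}$. Constants belong to $\mathcal F_t$, so the positive and negative parts $\rho_v^+$ and $\rho_v^-$ have the same mass $\eta_v\le N^{-3}$. Put $\eta=\sum_{v=1}^L\eta_v\le N^{-2}$ and

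$$\widetilde Q_v=\frac1{1+\eta}\Big(Q_v+\rho_v^-+\sum_{w\ne v}\rho_w^+\Big).$$

This is a probability measure. On $\mathcal F_t$ it agrees with

$$\frac1{1+\eta}\Big(Q_0+\sum_{w=1}^L\rho_w^+\Big),$$

which does not depend on $v$. So $\widetilde Q_1,\dots,\widetilde Q_L$ have the same marginal on every set of at most $t$ coordinates.

The patient now runs Algorithm 2 with probability $1/(1+\eta)$. Otherwise she sends the codebooks as usual, draws the symbols from the normalized remainder of $\widetilde Q_v$, and outputs zero. The symbols then have law $\widetilde Q_v$.

A coalition's view is determined by its symbols, its data, the anonymity set and the independent codebooks. The protocol is therefore perfectly $t$-private. Its risk exceeds that of Algorithm 2 by at most $\eta\le N^{-2}$. $\square$

### B.4. The Propositions

**Proof of Proposition 1.** The attacker stores the queries sent to $T$ and their answers. Given $x\sim x_0$, it samples the patient's coins from their conditional law under $x$, given that the queries to $T$ equal the stored ones. It sends the resulting queries to the doctors outside $T$ and reuses the stored answers of $T$.

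By perfect privacy, the queries to $T$ have the same law under $x_0$ and under $x$. Hence the coins and queries have their honest joint law under $x$. Each answer depends only on one doctor's query, data and coins. For all fixed data sets, the prediction therefore has its honest law. $\square$

**Proof of Proposition 2.**

*Upper bound.* Let $w=O(\log N)$ be the length of a word. Choose the smallest power of two $h$ such that $h^{2r}\ge\Psi(N,B)$ and $K\le m\lfloor B/(2w)\rfloor$. Then $h\le1$ and

$$h^{2r}\le C\big[\Psi(N,B)+(2^{ks}mB/\log N)^{-2r/s}\big].$$

Run Steps 1–3 of Algorithm 1. The doctors then divide the $K$ words of $\bar\xi$ among themselves and send all of them to the patient. No message depends on $x$ beyond its anonymity set, and (7) applies unchanged.

*Lower bound.* The term $\Psi(N,B)$ comes from Theorem 1(a). For the other term, use the family $f_\theta$ of Appendix B.1 with the largest $h$ for which $K\ge2mB$. Then $h\ge2^{-k-1}(2mB)^{-1/s}$. Let $\theta$ be uniform on $\{-\tau,\tau\}^K$, and let $V$ consist of all messages sent or received by doctors.

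By perfect $m$-privacy, the law of $(\theta,V)$ is the same for all queries $x_i$. For a fixed query, $V$ is determined by the doctors' $mB$ bits and by the coins of the patient and the platform. These coins are independent of $\theta$. Hence

$$\sum_iI(\theta_i;V)\le I(\theta;V)\le mB\ \text{bits},$$

and some $i$ has $I(\theta_i;V)\le1/2$ bit.

Regard the doctors as one party whose state includes $\theta$, and the patient and the platform as a second party. The induction in Lemma 1 then shows that the output is independent of $\theta$ given $V$. By Fano's inequality, the prediction at $x_i$ fails to have the sign of $\theta_i$ with probability at least $1/10$. Therefore

$$\mathcal R\ge\tau^2/10\ge c\,(2^{ks}mB)^{-2r/s}.\qquad\square$$
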